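# Fitting sparse-group SLOPE: convergence and failure of weight-adjusted operator splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-group SLOPE (SGS) is fitted by three operator splitting, with an adjustment for the group sizes. In this manuscript, the adjustment is shown to create a different splitting method, whose two proximal steps use different metrics, and the group sizes that guarantee its convergence are determined. For groups of one common size, it converges under the usual step-size condition and at the usual rate. This follows from an extension of the Davis–Yin theorem to mismatched metrics. For any two distinct sizes, it can fail to converge from its default starting point. The failure holds for almost every dataset in an open set, arbitrarily close to an orthogonal design, however small the step-size. Two groups, of sizes $d$ and $d'$, are already enough for failure on some designs when $(d-d')^2>8(d+d')$.

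## 1 Introduction

In the linear model $y=\mathbf X\beta+\epsilon$, with $\mathbf X\in\mathbb R^{n\times p}$, variables are commonly selected by penalised least squares. The *lasso* (Tibshirani, 1996) uses the $\ell_1$ norm, whilst *SLOPE* (Bogdan et al., 2015) sorts the coefficients and gives the larger ones larger weights. For grouped variables, *group SLOPE* (*gSLOPE*) sorts the group norms (Brzyski et al., 2019), and the *sparse-group lasso* (*SGL*) penalises both variables and groups (Simon et al., 2013). Feser and Evangelou (2023) proposed *sparse-group SLOPE* (*SGS*), which sorts at both levels.

SGS is fitted by adaptive three operator splitting (ATOS), which needs the proximal mapping of each penalty. The standard gSLOPE routine supplies this mapping only after every group has been rescaled by the square root of its size. Feser and Evangelou therefore rescale the input to that one step and undo the rescaling afterwards. This preserves the fixed points, but it changes the iteration. Does the adjusted algorithm still converge?

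The existing theory does not answer this. Davis and Yin (2017) and Pedregosa and Gidel (2018) take both proximal steps in the same metric. Ryu (2020) showed that, for two general monotone operators, splittings that store one vector and evaluate each resolvent once must use equal step-sizes. The closest work is Nilsson et al. (2025), who characterise the unequal step-sizes that such splittings tolerate for two convex functions. The SGS algorithm lies outside their family: it stores two vectors, has a gradient step, and its mismatch is a matrix.

The algorithm is described in §2 and the results are stated in §3. The mismatch is harmless, however large, when the second penalty separates over the eigenspaces of the metric (Theorem 1). Without this property, every non-scalar metric admits divergence (Theorem 2). Non-convergence also occurs for SGS itself, for every pair of distinct group sizes (Theorem 3). The consequences for the groupings used in practice are given in §3.2.

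## 2 Sparse-group SLOPE (SGS)

Let the variables be partitioned into $m$ groups of sizes $p_1,\dots,p_m$, and let $b^{(j)}$ be the part of $b\in\mathbb R^p$ in group $j$. Let $\mathbf D$ be diagonal, with entry $\sqrt{p_j}$ on group $j$. SGS minimises $f+g+h$, where

$$
g(b)=\sum_{i=1}^p v_i|b|_{(i)},\qquad h(b)=h_0(\mathbf Db),\qquad h_0(b)=\sum_{j=1}^m w_j\|b\|_{(j)}.
$$

Here $|b|_{(i)}$ is the $i$th largest absolute entry, $\|b\|_{(j)}$ is the $j$th largest of the Euclidean norms $\|b^{(1)}\|,\dots,\|b^{(m)}\|$, and $v,w$ are positive and nonincreasing. The tuning parameters are absorbed into $v$ and $w$. The loss $f$ is convex with $L$-Lipschitz gradient. Examples are the logistic loss and the least squares loss $\frac1{2n}\|y-\mathbf Xb\|^2$, for which $L=\|\mathbf X\|^2/n$.

**2.1 Fitting algorithm.** From $z_0=u_0=0$, with step-size $\gamma$, Algorithm 1 of Feser and Evangelou (2023) computes

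$$
\begin{aligned}
b_t&=\operatorname{prox}_{\gamma g}\big(z_{t-1}-\gamma u_{t-1}-\gamma\nabla f(z_{t-1})\big),\\
z_t&=\mathbf D^{-1}\operatorname{prox}_{\gamma h_0}\big(\mathbf Db_t+\gamma\mathbf D^{-1}u_{t-1}\big),\\
u_t&=u_{t-1}+(b_t-z_t)/\gamma.
\end{aligned}\tag{1}
$$

Their pseudocode prints the previous $b$ in the second line. We use the same, newly computed $b$ in the last two lines, in agreement with ATOS and with the updates in their §2.1.3.

The stopping rule monitors the residual $r_t=b_t-z_{t-1}$. A backtracking search reduces $\gamma$ whenever the following test fails:

$$
f(b_t)\le f(z_{t-1})+\langle\nabla f(z_{t-1}),r_t\rangle+\|r_t\|^2/(2\gamma).\tag{2}
$$

**2.2 The weight adjustment as a change of metric.** Put $\mathbf M=\mathbf D^2$ and $\|x\|_{\mathbf M}^2=\langle x,\mathbf Mx\rangle$. Expanding the square in the proximal mapping shows that the second line of (1) is

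$$
z_t=\operatorname*{arg\,min}_z\Big\{h(z)-\langle u_{t-1},z\rangle+\frac1{2\gamma}\|z-b_t\|_{\mathbf M}^2\Big\}.\tag{3}
$$

ATOS is the case $\mathbf M=\mathbf I$. The adjustment thus changes the metric in one line and leaves the other two Euclidean. We call (1), with (3) as its second line, the *$\mathbf M$-adjusted iteration*. It is defined for any symmetric $\mathbf M\succeq\mathbf I$ and any closed proper convex $g,h$. Its fixed points are exactly the *saddle points*, that is, the pairs with

$$
u^*\in\partial h(z^*),\qquad -u^*\in\nabla f(z^*)+\partial g(z^*).
$$

For every such pair, $z^*$ minimises $f+g+h$.

## 3 Convergence

**Problem 1.** Call a nonempty set of positive integers *safe* if (1) converges for every SGS problem with group sizes in that set and every $0<\gamma<2/L$. Find the safe sets.

The result of Davis and Yin (2017) shows that $\{1\}$ is safe. The following theorems solve the problem (the proofs are given in §B).

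**3.1 Convergence theorems.**

**Theorem 1.** *Let $f$ be convex with $L$-Lipschitz gradient, let $g,h$ be closed proper convex, and suppose that a saddle point exists. Let $\mathbf M\succeq\mathbf I$, and suppose that $h(z)=\sum_kh_k(z^k)$, where the $z^k$ are the projections of $z$ on the eigenspaces of $\mathbf M$. If $0<\gamma<2/L$ and the conjugate $h^*$ is finite at $u_0$, then the $\mathbf M$-adjusted iteration converges to a saddle point $(z^*,u^*)$. Moreover, $b_t\to z^*$ and $\|r_t\|^2=o(1/t)$.*

The step-size range and the order of the rate are those of Davis and Yin for $\mathbf M=\mathbf I$. Neither $f$ nor $g$ needs to be separable. If $\mathbf M$ is a multiple of the identity, the condition on $h$ is empty. No other metric works for all $h$.

**Theorem 2.** *Suppose that $\mathbf M\succeq\mathbf I$ is not a multiple of the identity. There are two lines through the origin such that, with $f=0$ and $g,h$ their indicator functions, the $\mathbf M$-adjusted iteration from $u_0=0$ and a suitable $z_0$ is unbounded for every $\gamma>0$.*

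Theorem 2 uses artificial penalties and a chosen starting point. The next theorem concerns SGS as it is actually run.

**Definition 1.** The algorithm *fails near* a design $\mathbf X_0$ at step-size $\gamma$ if there are a response $y_0$ and a neighbourhood of $(\mathbf X_0,y_0)$ in which, for Lebesgue-almost every $(\mathbf X,y)$, iteration (1) with the least squares loss and $z_0=u_0=0$ has three properties:

- the test (2) is passed at every iteration;
- the estimates $b_t$ have no limit;
- the residuals $r_t$ do not tend to zero.

**Theorem 3.** *Let $v$ and $w$ be any positive, strictly decreasing sequences.*

*(a) For all integers $d>d'\ge1$ there are $k$ and $\bar\gamma>0$, depending only on $d,d'$, with the following property. If there are at least $k$ groups of size $d$ and at least two of size $d'$, then the algorithm fails near every design with $\mathbf X_0^\top\mathbf X_0=n\mathbf I$, at every $\gamma\le\bar\gamma$. For each $n\ge6$, there is also a design near which it fails at every $\gamma<2/L$.*

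*(b) The conclusions of (a) hold, with an absolute constant $\bar\gamma$, if the partition contains 40 groups of size 7, 40 of size 4 and one of size 3.*

*(c) Suppose that two of the groups have sizes $d,d'$ with*

$$
(d-d')^2>8(d+d').\tag{4}
$$

*Then, for every $\gamma>0$ and $n\ge2$, the algorithm fails near some design with $\gamma L<1$.*

**Corollary 1.** *A set of group sizes is safe if and only if it has exactly one element.*

*Proof.* The SGS objective is a coercive sum of finite convex functions for either loss, so a saddle point exists. Also $h^*(0)=0$. With one size, $\mathbf M$ is scalar and Theorem 1 applies. With two or more sizes, Theorem 3(a) applies. ∎

**3.2 Group sizes.** The mechanism is visible in the optimality condition for (3), which gives

$$
u_t=(\mathbf I-\mathbf M^{-1})u_{t-1}+\mathbf M^{-1}s_t,\qquad s_t\in\partial h(z_t).\tag{5}
$$

In ATOS, $u_t$ is the current subgradient. After the adjustment it is a running average of past subgradients, in which group $j$ is updated at rate $1/p_j$.

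*3.2.1 Even groups.* With one common size, (5) is a convex combination, and the proof shows that the error caused by averaging is summable. The same is true, block by block, when $w$ is constant. Hence (1) also converges for SGL with arbitrary group sizes.

These conclusions survive backtracking, provided that the final step-size is below $2/L$. Indeed, the step-size changes finitely often, and (5) keeps $h^*(u_t)$ finite throughout, so Theorem 1 applies from the last change.

*3.2.2 Uneven groups.* Sorting can tie together two groups of different sizes. Their subgradients are then coupled, but are averaged with different delays, and this can sustain an oscillation.

The partitions used by Feser and Evangelou (2023) are affected. Theorem 3(b) covers the uneven partition in their §3.3, which has 40 groups of each size $3,\dots,7$. Condition (4) holds for a singleton together with any group of size at least 11. It holds for the sizes 5 and 75 in their large-group study, and for the smallest and largest pathways in each of their 18 gene-set partitions.

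## 4 Discussion

The weight adjustment is always valid for one common group size, and can fail for any two sizes. The failure is not confined to ill-conditioned problems, and it need not be removed by smaller steps or detected by backtracking. It has positive probability whenever $(\mathbf X,y)$ has a positive density. For uneven groups, the primal-dual methods of Condat (2013) and Yan (2018) are convergent alternatives. They treat $h_0(\mathbf Db)$ as a composition and need only the same two proximal routines.

Theorem 3 does not measure the size of the oscillations or their frequency in applications, and it does not show that any published fit is inaccurate. Feser and Evangelou (2025) report frequent non-convergence of unscreened fits on real data. Whether the present mechanism contributes to this is not determined here. Theorem 1 does not cover step-sizes of $2/L$ or more that happen to pass (2).

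## A Definitions

Multiplying $f,g,h$ and $u_t$ by $\gamma$ reduces the step-size to 1, and this scaling is used throughout the appendices. Write $\mathbf N=\mathbf M-\mathbf I$, $\bar\mu=\|\mathbf M\|$ and $x_t=(z_t,u_t)$. A dot denotes a backward difference, so that $\dot z_t=z_t-z_{t-1}$. The iteration is equivalent to

$$
\dot z_t=-a_t-\nabla f(z_{t-1})-u_t,\qquad b_t=z_t+\dot u_t,\qquad s_t=u_t+\mathbf N\dot u_t,\tag{6}
$$

with $a_t\in\partial g(b_t)$ and $s_t\in\partial h(z_t)$. In particular, $r_t=\dot z_t+\dot u_t$. The map $x_{t-1}\mapsto x_t$ is continuous.

The remaining definitions are needed only for Theorem 3.

**Definition 2 (Chain).** A *chain* consists of $\ell$ disjoint classes of groups, where class $i$ has $k_i\ge1$ groups of size $d_i$, together with numbers $e_i>0$. For $i<i'$, it is required that

- $e_i=e_{i'}$ exactly when $i'=i+1$ and $i$ is even;
- $\sqrt{d_i}\,e_i=\sqrt{d_{i'}}\,e_{i'}$ exactly when $i'=i+1$ and $i$ is odd.

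Neighbouring classes are thus tied alternately by the group sorting and the variable sorting. With $d>d'$ and $\kappa=\sqrt{d/d'}$, the three parts of Theorem 3 use the following chains.

| Part | Sizes $d_i$ | Counts $k_i$ | Values $e_i$ |
|---|---|---|---|
| (a) | $d,d',d,d',d$ | $k_1,1,1,1,k_5$ | $1,\kappa,\kappa,\kappa^2,\kappa^2$ |
| (b), with $d=7$, $d'=3$ | $7,3,4$ | $40,1,40$ | $1,\kappa,\kappa$ |
| (c) | $d,d'$ | $1,1$ | $1,\kappa$ |

Choose one *lead* variable in each group of the chain. Let $E$ be the space of vectors that are constant on the leads of each class and zero on all other variables. It is invariant under $\mathbf M$. For $x\in E$, write $x(i)$ for its value on class $i$ divided by $e_i$. Then $\langle x,x'\rangle=\sum_i\pi_ix(i)x'(i)$, where $\pi_i=k_ie_i^2$. Let $e\in E$ have $e(i)=1$ for all $i$, and put

$$
U=\{x\in E:x(i)=x(i+1)\text{ for even }i<\ell\},\qquad V=\{x\in E:x(i)=x(i+1)\text{ for odd }i<\ell\}.
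$$

With complements taken in $E$, we have $U\cap V=\mathbb Re$ and $U^\perp\oplus V^\perp=e^\perp$.

Near $e$, two classes with equal $e_i$ occupy a fixed block of ranks. Their contribution to $g$ is the maximum of two linear forms, one for each order of the classes. The forms agree on the tie, and they are distinct because $v$ is strictly decreasing. The same reasoning applies to $h$. So there are $\bar a,\bar s\in E$ and $\alpha_i>0$ such that, for $x\in E$ near $e$,

$$
g(x)=\langle\bar a,x\rangle+\sum_{i<\ell\text{ even}}\alpha_i|x(i)-x(i+1)|,\qquad h(x)=\langle\bar s,x\rangle+\sum_{i<\ell\text{ odd}}\alpha_i|x(i)-x(i+1)|.\tag{7}
$$

**Definition 3 (Linearised iteration).** For a symmetric operator $H$ on $E$ and $c\in E$, let $T$ be one step of the $\mathbf M$-adjusted iteration on $E$ for the following problem. The gradient is $\nabla f(z)=Hz-c$. The penalties are $\langle\bar a,\cdot\rangle$ on $U$ and $\langle\bar s,\cdot\rangle$ on $V$, each being $+\infty$ off its subspace. Equivalently, (6) holds with

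$$
b_t\in U,\qquad a_t-\bar a\perp U,\qquad z_t\in V,\qquad s_t-\bar s\perp V.\tag{8}
$$

The map $T$ is affine. Its linear part $J(H)$ depends only on the chain and, affinely, on $H$. Put $\chi(H;\zeta)=\det(\zeta I-J(H))$.

**Definition 4 (Unstable set).** A *principal factor* is a factor $Q(H;\zeta)$ of $\chi$ that is a real polynomial in $\zeta$ and the entries of $H$, is monic in $\zeta$, and satisfies $Q(0;1)=0$. Let $\mathcal O$ be the set of $H$ at which every principal factor has a root with $|\zeta|>1$.

There are finitely many monic factors, so $\mathcal O$ is open by continuity of roots.

## B Convergence proofs

**B.1 Separable case proof.**

*Proof of Theorem 1.* After scaling, $L<2$. Let $\mu_k\ge1$ be the eigenvalue of $\mathbf M$ on its $k$th eigenspace. Define the Fenchel gap

$$
\Gamma(z,u)=h(z)+h^*(u)-\langle u,z\rangle\ge0.
$$

Then $\Gamma_t:=\Gamma(z_t,u_t)$ is the sum of the corresponding gaps $\Gamma_t^k\ge0$ of the functions $h_k$. Two lemmas are needed, and are proved in §B.1.1. The first is the standard estimate behind three operator splitting. The second replaces the monotonicity that is lost because $u_t$ need not belong to $\partial h(z_t)$.

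**Lemma 1.** *Let two states $x,x'$ have successors $x_+,x_+'$ and residuals $r,r'$. Then*

$$
\tfrac12\|x_+-x_+'\|^2\le\tfrac12\|x-x'\|^2-\langle u_+-u_+',z_+-z_+'\rangle-\tfrac{2-L}4\|r-r'\|^2.
$$

**Lemma 2.** *Each $\Gamma_t^k$ is finite for $t\ge1$, and for $t\ge2$,*

$$
\langle\dot u_t^k,\dot z_t^k\rangle\ge(\Gamma_t^k-\Gamma_{t-1}^k)/\mu_k+\Gamma_t^k/\mu_k^2.
$$

Put $R_t=\frac12\|\dot x_t\|^2+\sum_k\Gamma_t^k/\mu_k$. Lemma 1 for the states $x_{t-1},x_{t-2}$, combined with Lemma 2, gives

$$
R_t\le R_{t-1}-\Gamma_t/\bar\mu^2.
$$

Hence $R_t$ is nonincreasing and $\sum_t\Gamma_t<\infty$. For any saddle point $x^*$ we have $\Gamma(z^*,u^*)=0$, and therefore

$$
\langle u_t-u^*,z_t-z^*\rangle=\Gamma(z_t,u^*)+\Gamma(z^*,u_t)-\Gamma_t\ge-\Gamma_t.
$$

Lemma 1 for $x_{t-1},x^*$ now gives

$$
\tfrac12\|x_t-x^*\|^2\le\tfrac12\|x_{t-1}-x^*\|^2+\Gamma_t-\tfrac{2-L}4\|r_t\|^2.
$$

So $\|x_t-x^*\|$ converges and $\sum_t\|r_t\|^2<\infty$. By Lemma 2 again,

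$$
\tfrac12\|\dot x_t\|^2=\tfrac12\|r_t\|^2-\langle\dot u_t,\dot z_t\rangle\le\tfrac12\|r_t\|^2+\Gamma_{t-1}.
$$

Thus $R_t$ is summable as well as nonincreasing, and $\|r_t\|^2\le4R_t=o(1/t)$.

Finally, $x_t$ is bounded and $\dot x_t\to0$. By continuity, any cluster point is a fixed point, and hence a saddle point. Taking it as $x^*$ shows that $x_t\to x^*$. Then $b_t=z_t+\dot u_t\to z^*$. ∎

*B.1.1 Lemma proofs.*

*Proof of Lemma 1.* In this proof, each letter denotes the difference between the two runs, and $q$ is the difference of the gradients. By (6), $z-z_+=a+q+u_+$ and $u_+-u=b-z_+$, whilst $r=b-z$. Hence

$$
\begin{aligned}
\tfrac12\|x\|^2-\tfrac12\|x_+\|^2&=\langle z-z_+,z_+\rangle-\langle b-z_+,u_+\rangle+\tfrac12\|z-z_+\|^2+\tfrac12\|b-z_+\|^2\\
&=\langle z-z_+,b\rangle-\langle b-z_+,u_+\rangle+\tfrac12\|r\|^2\\
&=\langle a+q,b\rangle+\langle u_+,z_+\rangle+\tfrac12\|r\|^2.
\end{aligned}
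$$

Monotonicity of $\partial g$ gives $\langle a,b\rangle\ge0$. Cocoercivity of $\nabla f$ gives $\langle q,b\rangle\ge\|q\|^2/L+\langle q,r\rangle\ge-L\|r\|^2/4$. ∎

*Proof of Lemma 2.* Work in one eigenspace and drop the index $k$. By (5), $u_t=(1-1/\mu)u_{t-1}+s_t/\mu$. So $h^*(u_t)$ is finite by induction, and $h(z_t)$ is finite by (3).

Let $B=\Gamma(z_t,u_{t-1})$. The function $\Gamma(z_t,\cdot)$ is convex and vanishes at $s_t$, so $\Gamma_t\le(1-1/\mu)B$. This implies $B\ge(1+1/\mu)\Gamma_t$. On the other hand,

$$
B-\Gamma_{t-1}=h(z_t)-h(z_{t-1})-\langle u_{t-1},\dot z_t\rangle\le\langle s_t-u_{t-1},\dot z_t\rangle=\mu\langle\dot u_t,\dot z_t\rangle.
$$

Combining the two bounds proves the lemma. ∎

**B.2 Non-scalar metric proof.** For two lines at a small angle $\theta$, ordinary Douglas–Rachford splitting contracts by the factor $\cos\theta=1-O(\theta^2)$ (Bauschke et al., 2014). The proof shows that a non-scalar metric can produce growth of order $\theta$.

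*Proof of Theorem 2.* Choose orthonormal coordinates with $N_{12}>0$, and work in the plane of the first two, indicated by superscripts. Let $g$ and $h$ be the indicators of the lines through $(1,\theta)$ and $(1,0)$, where $\theta>0$. Start from $z_0=(1,0)$ and $u_0=0$. The iterates stay in this plane, $z_t^2=0$, and (6) gives

$$
u_t^1+N_{11}\dot u_t^1+N_{12}\dot u_t^2=0,\qquad\dot u_t^2=\theta(z_t^1+\dot u_t^1),\qquad\dot z_t^1+u_t^1+\theta u_t^2=0.
$$

Suppose that the iterates are bounded. Multiply each equation by $\omega^t$, with $|\omega|<1$, and sum over $t\ge1$. With $\Delta=1-\omega$, elimination yields

$$
P(\Delta)\sum_{t\ge1}u_t^2\,\omega^t=\theta\omega(1+N_{11}\Delta),\qquad P(\Delta)=(\Delta^2+\theta^2)(1+N_{11}\Delta)-\theta N_{12}\Delta(1-\Delta^2).
$$

As $\theta\downarrow0$, $\theta^{-2}P(\theta\xi)$ tends to $\xi^2-N_{12}\xi+1$, whose roots have positive real part. So, for small $\theta$, the polynomial $P$ has a root with $0<|1-\Delta|<1$. The right-hand side is nonzero there, which is a contradiction. ∎

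**B.3 Uneven groups proof.** The local linearisation used below follows Liang et al. (2017), and unstable linear recursions were used to refute convergence of multi-block ADMM by Chen et al. (2016). Instability alone is not enough here, since the iterates could land exactly on the stable subspace. The usual avoidance argument (Lee et al., 2019) requires a random starting point and a locally invertible map, and neither is available. Lemma 5 gives an algebraic substitute.

*Proof of Theorem 3.* For a dataset $(\mathbf X,y)$, let $H$ be the compression of $\gamma\mathbf X^\top\mathbf X/n$ to $E$, and let $c$ be the projection of $\gamma\mathbf X^\top y/n$ on $E$. The following four lemmas are proved in §B.3.1.

**Lemma 3.** *Suppose that $\gamma\mathbf X_0^\top\mathbf X_0/n$ leaves $E$ invariant, with restriction $0\prec H_0\prec I$. There is a $y_0$ such that the following hold for all $(\mathbf X,y)$ near $(\mathbf X_0,y_0)$.*

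*(i) The iterates are bounded and coincide with those of the problem restricted to $E$.*

*(ii) The restricted iteration has a unique fixed point, near which it equals $T$.*

**Lemma 4.** *If the iterates are bounded, and either $r_t\to0$ or $b_t$ converges, then $\dot x_t\to0$.*

**Lemma 5.** *Let $x(H,c)\in E\times E$ be a polynomial map. There is a nonzero polynomial $\Psi(H,c)$ such that $J(H)^j(Tx-x)\not\to0$ as $j\to\infty$, whenever $H\in\mathcal O$ and $\Psi(H,c)\ne0$.*

**Lemma 6.** *For chain (a) with suitable $k_1,k_5$, and for chain (b), we have $0\in\mathcal O$. For chain (c) under (4), $\mathcal O$ contains a rank-one orthogonal projection.*

We first show that the algorithm fails near any design as in Lemma 3 with $H_0\in\mathcal O$. Shrink the neighbourhood so that $H\in\mathcal O$ and $H\prec I$. As $r_t\in E$, the test (2) reads $\langle r_t,Hr_t\rangle\le\|r_t\|^2$, and is always passed.

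Suppose that $b_t$ converges or $r_t\to0$. By Lemma 4, every cluster point of $x_t$ is a fixed point. By Lemma 3, $x_t$ converges, and $x_{t+1}=Tx_t$ from some time $t_0$ onwards. Hence

$$
J(H)^j(Tx_{t_0}-x_{t_0})\to0.\tag{9}
$$

On $E$, each group has at most one nonzero entry, so $g$ and $h$ are polyhedral. Their proximal mappings are therefore piecewise affine, with finitely many pieces (Rockafellar and Wets, 1998, Proposition 12.30). These pieces do not depend on $(H,c)$. By induction, $x_{t_0}$ is the value of one of finitely many polynomial maps of $(H,c)$.

Letting $t_0$ vary, Lemma 5 shows that (9) forces one of countably many nonzero polynomials $\Psi(H,c)$ to vanish. Each is also a nonzero polynomial in $(\mathbf X,y)$, because $n\ge\dim E$ makes every $H\succ0$ and every $c$ attainable. So (9) holds only on a null set, as required.

It remains to choose the designs. In (a) and (b), Lemma 6 and openness give $\bar\gamma\in(0,1)$, depending only on the chain, such that $\gamma I\in\mathcal O$ for $0<\gamma\le\bar\gamma$. In (a), take $k=k_1+k_5+1$. The argument above applies whenever $\mathbf X_0^\top\mathbf X_0/n$ is the identity on $E$, and in particular to orthogonal designs.

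If $n\ge6$, this matrix can instead be chosen to be the identity on $E$, to have eigenvalue $2/\bar\gamma$ on a line orthogonal to $E$, and to vanish on the remaining directions. Then $2/L=\bar\gamma$ in the original scaling.

In (c), the open set $\mathcal O$ contains some $H_0$ with $0\prec H_0\prec I$. Choose $\gamma\mathbf X_0^\top\mathbf X_0/n$ equal to $H_0$ on $E$ and zero on its orthogonal complement. Then $\gamma L=\|H_0\|<1$. ∎

*B.3.1 Lemma proofs.*

*Proof of Lemma 3.* Put $c_0=H_0e+\bar a+\bar s$ and $y_0=\mathbf X_0H_0^{-1}c_0$, so that $\gamma\mathbf X_0^\top y_0/n=c_0$.

(i) Consider first the restricted iteration. Subgradients of norms are bounded, so (5) bounds $u_t$. Also

$$
z_t=(I-H)z_{t-1}+c-a_t-u_t,\qquad\|I-H_0\|<1.
$$

Hence these iterates are bounded, uniformly in $t$ and in $(\mathbf X,y)$ near $(\mathbf X_0,y_0)$.

Suppose that the full and restricted iterations agree up to time $t-1$. Let $\xi$ be the next input to the full SLOPE mapping. At $(\mathbf X_0,y_0)$ the gradient maps $E$ into $E$. So, on a small neighbourhood that does not depend on $t$, the vector $\xi$ is within distance $\delta/3$ of $E$, where

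$$
\delta=\min\{v_1-v_2,\dots,v_{p-1}-v_p,v_p\}>0.
$$

Let $b=\operatorname{prox}_g(\xi)$. Then $\xi-b$ is a convex combination of signed permutations $\tilde v$ of $v$ that maximise $\langle\tilde v,b\rangle$. By maximality, $b_i>b_j$ implies $\tilde v_i-\tilde v_j\ge\delta$, and $b_i\ne0$ implies $\tilde v_i\operatorname{sign}(b_i)\ge\delta$. These give $\xi_i-\xi_j>\delta$ and $|\xi_i|>\delta$, respectively. The first is impossible for two leads of one class, and the second is impossible for a variable that is not a lead. Thus $b\in E$.

The objective in (3) is now invariant under sign changes of non-lead variables and under exchanges of groups within a class that match their leads. Its unique minimiser therefore lies in $E$. As both minimisers lie in $E$, they solve the restricted subproblems, which completes the induction.

(ii) Take subdifferentials in $E$. By (7), there are neighbourhoods $B_U,B_V$ of zero in $U^\perp,V^\perp$ such that, near $e$, we have $\partial g=\bar a+B_U$ on $U$ and $\partial h=\bar s+B_V$ on $V$. Put

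$$
\sigma=\langle e,c-\bar a-\bar s\rangle/\langle e,He\rangle.
$$

The vector $c-\bar a-\bar s-\sigma He$ is orthogonal to $e$, so it has a unique decomposition $a'+s'$ with $a'\in U^\perp$ and $s'\in V^\perp$. Near $(H_0,c_0)$, $\sigma$ is close to 1 and $a',s'$ are interior to $B_U,B_V$.

Hence $(\sigma e,\bar s+s')$ is a saddle point, and also a fixed point of $T$. Its first component is unique because $H\succ0$, and its second because the decomposition is unique. For nearby states, the quantities in (8) produced by $T$ have $b_t,z_t$ near $e$, with $a_t\in\bar a+B_U$ and $s_t\in\bar s+B_V$. They therefore satisfy the optimality conditions of the restricted iteration. ∎

*Proof of Lemma 4.* Monotonicity of $\partial h$ gives $\langle\dot s_t,\dot z_t\rangle\ge0$, where $\dot s_t=\mathbf M\dot u_t-\mathbf N\dot u_{t-1}$ is bounded.

If $r_t\to0$, then $\dot z_t=-\dot u_t+o(1)$, so

$$
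\|\dot u_t\|_{\mathbf M}^2\le\langle\mathbf N\dot u_{t-1},\dot u_t\rangle+o(1)\le(1-1/\bar\mu)\|\dot u_{t-1}\|_{\mathbf M}\|\dot u_t\|_{\mathbf M}+o(1).
$$

Taking upper limits gives $\dot u_t\to0$.

If $b_t$ converges, then $\dot z_t=-\ddot u_t+o(1)$, where $\ddot u_t=\dot u_t-\dot u_{t-1}$. Thus $\langle\dot u_t+\mathbf N\ddot u_t,\ddot u_t\rangle\le o(1)$, which implies

$$
\|\dot u_t\|^2+\|\ddot u_t\|^2\le\|\dot u_{t-1}\|^2+o(1).
$$

Let $\lambda=\limsup\|\dot u_t\|$ be attained along a subsequence $t_i$. By induction on $j\ge0$, the inequality gives $\|\dot u_{t_i-j}\|\to\lambda$ and $\ddot u_{t_i-j}\to0$. Hence $\|u_{t_i}-u_{t_i-j}\|\to j\lambda$ for every $j$, and boundedness forces $\lambda=0$.

In both cases $\dot u_t\to0$, and so $\dot z_t\to0$. ∎

*Proof of Lemma 5.* Put $\eta=Tx-x$, which is polynomial in $(H,c)$. Over the field of rational functions of $(H,c)$, let $Q$ be the monic polynomial of least degree with $Q(J)\eta=0$. It divides $\chi$. By Gauss's lemma, $Q$ and its cofactor have polynomial coefficients. These do not involve $c$, since $\chi$ does not.

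Define $\Lambda(z,u)=\langle e,z-\mathbf Nu\rangle$. When $H=0$, (6) gives $\dot z_t-\mathbf N\dot u_t=c-a_t-s_t$. By (8), for every state $x'$,

$$
\Lambda(Tx'-x')=\langle e,c-\bar a-\bar s\rangle.
$$

In particular, $\Lambda J(0)=\Lambda$. Applying $\Lambda$ to $Q(J)\eta=0$ at $H=0$ gives $Q(0;1)\langle e,c-\bar a-\bar s\rangle=0$ for all $c$. Therefore $Q$ is a principal factor.

By minimality, the matrix with columns $\eta,J\eta,\dots,J^{\deg Q-1}\eta$ has a maximal minor $\Psi$ that is not identically zero. Where $\Psi\ne0$, these columns span an invariant subspace on which $J$ has characteristic polynomial $Q(H;\cdot)$. If $J^j\eta\to0$, then $J^j\to0$ on this subspace, and all roots of $Q(H;\cdot)$ lie in the open unit disc. This is impossible for $H\in\mathcal O$. ∎

*Proof of Lemma 6.* We begin with a criterion. Let $\Pi$ be a rank-one orthogonal projection on $E$ with $\Pi e\ne0$.

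> If some $\zeta_*$ with $|\zeta_*|>1$ is an eigenvalue of $J(\tau\Pi)$ for $\tau=\tau_*$, but not for all $\tau$, then $\tau_*\Pi\in\mathcal O$.

To prove this, note first that 1 is not an eigenvalue of $J(\Pi)$. By (6) and (8), a fixed vector has $z\in\mathbb Re$, $u\perp V$ and $\Pi z+u\perp U$. Pairing with $z$ gives $z=0$, and then $u\in U^\perp\cap V^\perp=\{0\}$. So every principal factor has $Q(0;1)=0\ne Q(\Pi;1)$, and $Q(\tau\Pi;\zeta)$ depends on $\tau$.

Now $J(\tau\Pi)-J(0)$ is $\tau$ times a matrix of rank at most one, so $\chi(\tau\Pi;\zeta)$ has degree at most one in $\tau$. The cofactor of $Q(\tau\Pi;\zeta)$ is therefore independent of $\tau$, and cannot vanish at $\zeta_*$. Hence $Q(\tau_*\Pi;\zeta_*)=0$, proving the criterion.

For $|\zeta|>1$, put $\Delta=1-1/\zeta$. The corresponding range is $0<|1-\Delta|<1$, on which $\operatorname{Re}\Delta>0$ and $\Delta^2\ne1$. After complexifying, and extending the inner product bilinearly, the eigenvector equations for $J(H)$ are

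$$
z\in V,\quad(\mathbf I+\Delta\mathbf N)u\perp V,\quad z+\Delta u\in U,\quad\Delta z+u+(1-\Delta)Hz\perp U.\tag{10}
$$

*Chains (a) and (b).* Let $\Pi$ be the projection on class 1, let $H=\tau\Pi$, and put

$$
\phi=\frac{1+(d-1)\Delta}{1+(d'-1)\Delta},\qquad\rho=\frac{d'}d,\qquad\psi=\rho\phi.
$$

The equations (10) consist of the two end conditions

$$
\Delta z(1)+u(1)+(1-\Delta)\tau z(1)=0,\qquad u(\ell)=0,
$$

and two equations for each link $i<\ell$. For odd $i$, these are

$$
z(i+1)=z(i),\qquad\pi_{i+1}u(i+1)=-\phi\,\pi_iu(i).
$$

For even $i$, they are

$$
(z+\Delta u)(i+1)=(z+\Delta u)(i),\qquad\pi_{i+1}(\Delta z+u)(i+1)=-\pi_i(\Delta z+u)(i).
$$

Each link is an invertible map between consecutive pairs $(z(i),u(i))$. The links and $u(\ell)=0$ thus determine a nonzero solution up to scale, and it has $(z(1),u(1))\ne0$. The first end condition can then hold for at most one $\tau$. By the criterion, it suffices to find one eigenvalue with $|\zeta|>1$ at $\tau=0$.

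Start from $z(1)=1$ and $u(1)=-\Delta$, which give $z(2)=1$ and $u(2)=k_1\psi\Delta$. Since $\pi_{\ell-1}/\pi_\ell=1/k_\ell$, the last link is compatible with $u(\ell)=0$ exactly when

$$
(z+\Delta u)(\ell-1)+\frac1{k_\ell}(z+u/\Delta)(\ell-1)=0.\tag{11}
$$

For chain (b), multiplying (11) by $280(1+2\Delta)$ gives

$$
28800\Delta^3+4800\Delta^2+1294\Delta+407=0.
$$

The cubic equals $12.8904>0$ at $\Delta=-0.23$, so it has a real root $\Delta_1<-0.23$. Its roots also satisfy

$$
0<\prod_{i=1}^3(1-\Delta_i)=\frac{35301}{28800}<1.23.
$$

Hence one of the other two roots has $0<|1-\Delta|<1$.

For chain (a), the second link gives

$$
(1-\Delta^2)z(3)=1+\Delta^2+2k_1\psi\Delta^2,\qquad(1-\Delta^2)u(3)=-\Delta\big(2+(1+\Delta^2)k_1\psi\big).
$$

The third gives $z(4)=z(3)$ and $u(4)=-\psi u(3)$. The first term of (11), multiplied by $1-\Delta^2$, is therefore

$$
1+(1+2\psi)\Delta^2+k_1\Delta^2\big(2\psi+(1+\Delta^2)\psi^2\big).
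$$

Near $\Delta=0$ we have $\psi=\rho(1+(d-d')\Delta+O(\Delta^2))$. So this expression vanishes exactly when

$$
\Delta^2\big(1+\nu\Delta+O(\Delta^2)\big)=-\theta^2,\qquad\nu=(d-d')\frac{2+2\rho}{2+\rho}>1,\qquad\theta^{-2}=k_1\rho(2+\rho).
$$

The left-hand side is analytic and independent of $k_1$. Applying the inverse function theorem to its square root gives a solution $\Delta=\mathrm i\theta+\nu\theta^2/2+O(\theta^3)$. For large $k_1$, it satisfies

$$
|1-\Delta|^2=1-(\nu-1)\theta^2+O(\theta^3)\in(0,1).
$$

Fix such a $k_1$. By Hurwitz's theorem, (11) also has a root with $0<|1-\Delta|<1$ once $k_5$ is large.

*Chain (c).* Here $U=E$ and $V=\mathbb R\hat e$, where $\hat e=e/\|e\|$. In (10), take $z=\hat e$ and $u=-(\Delta I+(1-\Delta)H)\hat e$. Then $\zeta$, with $|\zeta|>1$, is an eigenvalue exactly when

$$
\big\langle(\zeta\mathbf M-\mathbf N)\hat e,\ ((\zeta-1)I+H)\hat e\big\rangle=0.
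$$

At $H=0$, this quadratic has no root with $|\zeta|>1$. In general, the product of its roots is

$$
\frac{\langle\mathbf N\hat e,\hat e\rangle-\langle\mathbf N\hat e,H\hat e\rangle}{\langle\mathbf N\hat e,\hat e\rangle+1}.
$$

Let $H=\Pi$ be the projection on the line through $\hat e-\mathbf N\hat e/\|\mathbf N\hat e\|$. Then $\Pi e\ne0$ and

$$
-2\langle\mathbf N\hat e,\Pi\hat e\rangle=\|\mathbf N\hat e\|-\langle\mathbf N\hat e,\hat e\rangle.
$$

So the product exceeds 1 exactly when $\|\mathbf N\hat e\|>\langle\mathbf N\hat e,\hat e\rangle+2$. With $S=d+d'$ and $P=dd'$,

$$
\|\mathbf N\hat e\|^2=\frac{PS-4P+S}S,\qquad\langle\mathbf N\hat e,\hat e\rangle+2=\frac{2P+S}S.
$$

After squaring, the inequality reduces to $S^2-4P>8S$, which is (4). The criterion with $\tau_*=1$ gives $\Pi\in\mathcal O$. ∎
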